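# From One Half to One Quarter: Designing the Circulant Permutation in C-OPH

Claude

*Autonomous unpublished manuscript*

## Abstract

Circulant One Permutation Hashing (C-OPH), due to Li and Li (2021b), computes its hash values from the cyclic shifts of one short, uniformly random permutation. Since the data are shuffled beforehand, the Jaccard estimator is unbiased whichever short permutation is used. We ask how much accuracy can be gained by choosing it well.

Let $f$ be the size of the union of two sets, and let the dimension $D$ grow. With one bin and all $D$ shifts, a uniform permutation gives $(f-1)/(2f-1)$ times the variance of MinHash. We construct a distribution on permutations, the same for all $f$, that gives at most $(f-2)/(4f-2)$. The limiting constant thus drops from $1/2$ to $1/4$. We also prove that no unbiased collision estimator with $O(D)$ hashes, circulant or not, has a limiting constant below $1/4$.

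With $\sqrt D$ bins, the same permutation multiplies the advantage of C-OPH over re-randomized densification by $3/2$. This factor is optimal in the limits of light and heavy bin load. The construction is asymptotic and needs very large dimensions.

## 1 Introduction

We identify non-zero binary vectors with subsets $v,w\subseteq[D]$, and write $a=|v\cap w|$, $f=|v\cup w|$ and $J=a/f$. A *sketch* consists of $M$ random hash functions with any joint distribution. It is *unbiased* if

$$\hat J=\frac1M\sum_{k=1}^M\mathbb 1\{h_k(v)=h_k(w)\}$$

has mean $J$ for all non-empty $v,w$. MinHash (Broder, 1997) has variance $J(1-J)/M$. For $0<J<1$ we therefore measure accuracy by the *variance ratio*

$$R=\frac{M\operatorname{Var}[\hat J]}{J(1-J)}.$$

### 1.1 Circulant Hashing (C-MinHash and C-OPH)

One Permutation Hashing (Li, Owen and Zhang, 2012) uses a uniform permutation $\sigma$ to split the coordinates into $K$ bins of length $d=D/K$. A hash whose own bin is empty borrows a random non-empty bin (Shrivastava, 2017). Within the selected bin, ReDen (Li, Li and Zhang, 2019) applies an independent permutation for each hash. C-OPH applies the $k$-th cyclic shift of a single uniform permutation $\pi$ instead. Li and Li (2021b) show that this lowers the variance when $MK\le D$.

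The case $K=1$ is C-MinHash (Li and Li, 2021a). By the variance formula of Kang, Hood and Wong (2026), its ratio tends to $(f-1)/(2f-1)$ as $M=D\to\infty$. SuperMinHash (Ertl, 2017) has the same limit. For large sparse sets, we know of no published constant below the resulting $1/2$.

### 1.2 Stratified Sampling and Flat Polynomials

The factor $1/2$ arises because shifting cancels the one-variable terms in the decomposition of Hoeffding (1948), as Latin hypercube sampling does (Stein, 1987). Orthogonal arrays also cancel the two-variable terms (Owen, 1992). However, an array with $q$ levels needs more than $(q-1)D$ rows, and full cancellation requires $q\to\infty$. A circulant has only $D$ rows.

For a circulant, this cancellation becomes a question about flat Fourier transforms. The closest result is the construction of asymptotically flat $\pm1$ polynomials by OpenAI (2026), which concerns a single set of density $1/2$. We need only periodic flatness, but we need it for all initial segments of a permutation at once, with aligned phases.

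Our use of quadratic phases and rounding follows the literature on flat polynomials (Kahane, 1980). The plan of spreading and then packing the spectrum of a torus polynomial is, as we understand it, that of OpenAI (2026). No result of these two papers is assumed. Packing by cyclotomic classes is the method of Wilson (1972).

### 1.3 Summary of Contributions

Theorem 3.5 constructs the permutation, and Theorem 4.1 gives the lower bound. For $M=D\to\infty$ the variance ratios are as follows.

| Method | Ratio | $f=3$ | $f\to\infty$ |
|---|---|---|---|
| MinHash | $1$ | $1$ | $1$ |
| SuperMinHash, or shifts of a uniform $\pi$ | $\frac{f-1}{2f-1}$ | $2/5$ | $1/2$ |
| Shifts of the designed $\pi^*$ | $\le\frac{f-2}{4f-2}$ | $\le 1/10$ | $1/4$ |
| Any unbiased sketch | $\ge\frac14-O(1/f)$ | | $\ge1/4$ |

Theorem 5.1 carries both bounds over to C-OPH with $M=K=\sqrt D$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

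## 2 Background: The Variance of Collision Estimators

The first assertion below is essentially the completeness theorem of Broder and Mitzenmacher (2001).

**Lemma 2.1.** *An unbiased sketch is almost surely described by $M$ total orders of $[D]$, where $h_k(v)=h_k(w)$ exactly when the first element of $v\cup w$ in order $k$ lies in $v\cap w$.*

*For any $M$ orders, the average of $M(\hat J-J)^2/(J(1-J))$ over all pairs with given $0<a<f$ is*

$$R=\frac{f^2}{(f-1)M}\,\mathbb E\Big(\sum_k I_k-\frac Mf\Big)^2=1+(M-1)\frac{f\gamma-1}{f-1}.\tag{1}$$

*Here $x_1,\dots,x_f$ are uniformly random distinct points, $I_k$ indicates that $x_1$ is first among them in order $k$, and $\gamma$ is the probability that two randomly chosen distinct hashes select the same one of these points.*

*Proof.* Let $h=h_k$ with $k$ uniform. Distinct singletons never collide. Hence the events $h(v)=h(\{x\})$, $x\in v$, are disjoint, and each has probability $1/|v|$. Exactly one occurs, and it defines $c(v)\in v$.

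For $v\subseteq w$, the event $c(v)=c(w)$ is contained in the event $c(w)\in v$. Both have probability $|v|/|w|$, so they coincide almost surely. List $[D]$ by repeatedly removing $c$ of the remaining set. Then $c(v)$ is the first element of $v$ in this list.

Let $p_x$ be the fraction of orders in which $x$ is first in the union. Then $\hat J=\sum_{x\in v\cap w}p_x$. Averaging over the $a$-subsets of the union gives mean $J$ and variance

$$J(1-J)\frac f{f-1}\sum_x(p_x-1/f)^2.$$

The first formula follows by symmetry. The second follows from $\mathbb E\sum_xp_x^2=1/M+(1-1/M)\gamma$. ∎

After an independent uniform shuffle $\sigma$, any family of orders is unbiased, and (1) is the variance ratio of *every* pair. Let $R_f(\pi)$ denote this ratio for the $d$ shifts of a possibly random permutation $\pi$ of $\mathbb Z_d$.

Suppose $\pi$ ranks real numbers $U_k\in(0,1)$. Put $F(u)=\mathbb 1\{u_1=\min_i u_i\}-1/f$ and $U_{x+k}=(U_{x_1+k},\dots,U_{x_f+k})$. Then

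$$R_f(\pi)=\frac{f^2}{f-1}\,\mathbb EZ^2,\qquad Z=d^{-1/2}\sum_kF(U_{x+k}).\tag{2}$$

Write $F=\sum_{S\ne\emptyset}F_S$ for the Hoeffding decomposition on $[0,1]^f$. Thus $F_S$ depends only on the variables in $S$ and integrates to zero in each of them.

Call $x$ *generic* if the differences $x_i-x_j$, $i\neq j$, are all distinct. This fails with probability $O(f^4/d)$.

**Lemma 2.2.** *The terms with $|S|=1$ contribute zero to $Z$. Moreover,*

$$\frac{f^2}{f-1}\sum_{|S|\ge2}\|F_S\|_2^2=\frac{f-1}{2f-1},\qquad \frac{f^2}{f-1}\sum_{|S|\ge3}\|F_S\|_2^2=\frac{f-2}{4f-2}.$$

*For uniform $\pi$, we have $R_f(\pi)=\frac{f-1}{2f-1}+O(f^C/d)$.*

*Proof.* We have $F_1(u)=(1-u)^{f-1}-1/f$ and $F_i=-F_1/(f-1)$ for $i\ge2$. These functions sum to zero, and each is summed over all the $U_k$ in (2). The first identity follows from $\|F\|_2^2=(f-1)/f^2$ and $\|F_1\|_2^2=(f-1)^2/(f^2(2f-1))$.

For non-empty $T\subseteq\{2,\dots,f\}$, expanding $\prod_{i\ge2}\mathbb 1\{u_i>u_1\}$ gives

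$$F_T+F_{T\cup\{1\}}=(1-u_1)^{f-1-|T|}\prod_{i\in T}\big(u_1-\mathbb 1\{u_i<u_1\}\big).\tag{3}$$

The total squared norm of these terms over $|T|\ge2$ is

$$\frac1f-\frac1{2f-1}-\frac1{2(2f-1)}=\frac{f-2}{2f(2f-1)}.$$

For $f\geq 3$,

$$\|F_{23}\|_2^2=\iint[(1-s)(1-t)]^{f-3}(\min(s,t)-st)^2\,ds\,dt=\frac1{f^2(f-1)(2f-1)}.$$

Subtracting $\binom{f-1}2$ such terms gives the second identity.

For uniform $\pi$, take the $U_k$ independent and uniform. If $x$ is generic, two translates of $x$ share at most one point, so the summands $\sum_{|S|\ge2}F_S(U_{x+k})$ are orthogonal. For any $x$, each summand is independent of all but $f^2$ others. This proves the last claim. ∎

## 3 A Designed Circulant Permutation

### 3.1 Approach: Cancelling the Two-Variable Terms

By Lemma 2.2, it suffices to remove the terms with $|S|=2$ without enlarging the others. We keep the $U_k$ independent but give them different distributions.

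Let $q\ge2$ be a power of two, and split $(0,1)$ into $q$ equal *cells*. Put $s_j=j/q$ and $o=(1/q,\dots,1/q)$.

For $z\in\mathbb C^q$ with sum zero, let $\Psi_z$ be the piecewise linear function with $\Psi_z(s_j)=z_1+\dots+z_j$. We write $|z|$ for the Euclidean norm. Distances are measured in the norm given by $\|z\|^2=\sum_j|\Psi_z(s_j)|^2$. Define

$$\mathcal S=\{e^{i\theta}z:\ \theta\in\mathbb R,\ z\text{ real},\ \Psi_z(s_j)^2=s_j(1-s_j)\text{ for all }j\}.$$

All elements of $\mathcal S$ have the same norm $\rho$.

On a finite abelian group of order $d$, we use the unitary transform $\hat Y(\xi)=d^{-1/2}\sum_kY(k)\overline{\xi(k)}$, where $\xi$ is a character.

A *$\delta$-profile* assigns a probability vector $X(k)\in\mathbb R^q$ to each $k\in\mathbb Z_d$ so that, with $Y=X-o$:

- **(P1)** $\mathbb E_kX(k)=o$ and $\mathbb E_k|X(k)|^2\ge1-\delta$.
- **(P2)** $\|\hat Y(\xi)\|\le2\rho$ for all $\xi$, and $\mathbb E_\xi\operatorname{dist}(\hat Y(\xi),\mathcal S)\le\delta$.
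- **(P3)** For $h\ne0$, all entries of $T_h=\mathbb E_kY(k)Y(k+h)^{\mathsf T}$ have absolute value at most $\delta$.

Condition (P2) will cancel the two-variable terms, and (P3) will control the higher ones.

> **Algorithm 1: C-OPH-$(\sigma,\pi^*)$**
>
> **Input:** a $\delta$-profile $X$ on $\mathbb Z_d$.
>
> 1. Independently for each $k$, select cell $j$ with probability $X_j(k)$, and draw $U_k$ uniformly from it.
> 2. Let $\pi^*(k)$ be the rank of $U_k$.
> 3. Run C-OPH with $\pi^*$ as its short permutation.

### 3.2 Constructing the Profile

**Lemma 3.1.** *Fix $N$ and $n$. Let $Q\equiv1\pmod N$ be a sufficiently large prime power, and let $H\le\mathbb F_Q^\times$ have index $N$. For distinct $\beta_1,\dots,\beta_n\in\mathbb F_Q$ and any cosets $C_1,\dots,C_n$ of $H$, some $x$ satisfies $x+\beta_i\in C_i$ for all $i$.*

*Proof.* Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.41) gives $|\sum_x\prod_{i\in I}\chi_i(x+\beta_i)|\le(|I|-1)\sqrt Q$ for non-empty $I$ and non-trivial multiplicative characters $\chi_i$. Expanding the coset indicators in characters shows that there are $Q/N^n+O(n\sqrt Q)$ solutions. ∎

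We first work over $\mathbb F_2^m$. A *coloring* is a map $X$ from $\mathbb F_2^m$ to the standard basis of $\mathbb R^q$ that takes each value equally often. Its *spectral law* is the law of $\pm\hat Y(b)$, where $Y=X-o$ and both the frequency $b$ and the sign are uniform. By Parseval's identity, this law has covariance $\Gamma=I/q-oo^{\mathsf T}$.

Let $\mathcal L$ be the set of weak limits of spectral laws, as $m\to\infty$, that have covariance $\Gamma$. Among laws with this covariance, weak convergence is equivalent to convergence in the quadratic Wasserstein distance $W_2$. In particular, $\mathcal L$ is $W_2$-closed.

**Lemma 3.2.** *The set $\mathcal L$ is non-empty. If $(V,V')$ is any coupling of $\mu\in\mathcal L$ with itself, then the law of $(\pm V\pm V')/\sqrt2$, with independent uniform signs, belongs to $\mathcal L$.*

*Proof.* Take a coloring $X$ of $\mathbb F_2^m$ and a permutation $\tau$ of its $N=2^m-1$ non-zero frequencies. Identify $\mathbb F_2^m$ with a subfield of a large field $\mathbb F_Q$. Let $H\le\mathbb F_Q^\times$ have index $N$, and label its cosets $C_b$, $b\ne0$.

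The maps $b\mapsto b(x+b)$ are $\mathbb F_2$-linear. By Lemma 3.1, two of them, $L_0$ and $L_1$, satisfy

$$L_0(b)\in C_b,\qquad L_1(\tau b)\in C_b\qquad(b\ne0).$$

For each $(i,\lambda)\in\{0,1\}\times H$, form a *row* $x\mapsto X(y)$ on $\mathbb F_Q$, where $y$ is determined by $b\cdot y=\operatorname{Tr}(\lambda xL_i(b))$ for all $b$. This row equals

$$o+2^{-m/2}\sum_{b\ne0}\hat Y(b)(-1)^{\operatorname{Tr}(\lambda xL_i(b))},$$

so its mean is $o$. A frequency $\zeta\in C_b$ occurs in exactly two rows, once with $\hat Y(b)$ and once with $\hat Y(\tau b)$.

Keep $2Q/2^m$ of the $2(Q-1)/N$ rows and index them by a binary vector space. This gives a new coloring. If the two rows containing $\zeta$ are kept and have indices $j\ne j'$, its coefficient at $(\eta,\zeta)$ is

$$\big((-1)^{\eta\cdot j}\hat Y(b)+(-1)^{\eta\cdot j'}\hat Y(\tau b)\big)/\sqrt2.$$

The relative sign is uniform over $\eta$. Each discarded row affects $N$ frequencies, so this formula fails for at most a fraction $2^{1-m}$ of all $\zeta$.

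For fixed $X$, the new coefficients stay bounded as $Q\to\infty$. Compactness then shows that $\mathcal L\ne\emptyset$.

Now let the spectral laws of a sequence of colorings tend to $\mu$, with $m\to\infty$. We can choose $\tau$ so that the empirical law of $(\hat Y(b),\hat Y(\tau b))$ tends to that of $(V,V')$, with each vector taken modulo sign. To do so, partition the space into finitely many $\mu$-continuity sets, all of small diameter except one of small mass. Match frequencies between these sets in the proportions prescribed by the coupling, match the vanishing fraction left over arbitrarily, and refine the partition slowly. The new spectral laws then have the required limit. ∎

**Lemma 3.3.** *The set $\mathcal L$ contains a law supported on $\mathcal S$.*

*Proof.* Let $\epsilon_1,\dots,\epsilon_{q-1}$ be a symmetric Markov chain of signs with

$$\mathbb E\epsilon_j\epsilon_{j+1}=\sqrt{\frac{s_j(1-s_{j+1})}{s_{j+1}(1-s_j)}}.$$

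This is a bridge version of Parthasarathy's sign-flipping martingale (see Émery, 1989). Let $\nu$ be the law of the zero-sum vector with partial sums $\epsilon_j\sqrt{s_j(1-s_j)}$. For $i\le j$, these sums have covariance $s_i(1-s_j)$. Hence $\nu$ is symmetric, is supported on $\mathcal S$, and has covariance $\Gamma$.

Let $\nu_k$ be the law of $2^{-k/2}$ times a sum of $2^k$ independent samples of $\nu$. Lemma 3.2 with independent couplings and the central limit theorem show that $N(0,\Gamma)\in\mathcal L$. Therefore $W_2(\nu_k,\mathcal L)\to0$.

We now reverse the summation. For independent $A,A'\sim\nu_{k-1}$, both $B=(A+A')/\sqrt2$ and $B'=(A-A')/\sqrt2$ have law $\nu_k$. Given $\mu\in\mathcal L$, couple $V\sim\mu$ optimally to $B$ and $V'\sim\mu$ optimally to $B'$.

The vector $(\pm B\pm B')/\sqrt2$ has law $\nu_{k-1}$. Using the same signs, its mean squared distance from $(\pm V\pm V')/\sqrt2$ is $W_2(\nu_k,\mu)^2$. Lemma 3.2 thus gives

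$$W_2(\nu_{k-1},\mathcal L)\le W_2(\nu_k,\mathcal L).$$

It follows that $\nu=\nu_0\in\mathcal L$. ∎

It remains to pass to cyclic groups. Call an infinite set of positive integers *dense* if the ratio of its consecutive elements tends to one.

**Lemma 3.4.** *For every $q$ and $\delta>0$, $\delta$-profiles exist for a dense set of lengths $d$.*

*Proof.* We may take $\delta$ small, and it suffices to obtain errors $O_q(\delta)$ in (P1)–(P3).

**Step 1: a polynomial with primitive frequencies.** Put $\operatorname{ang}(z)=\operatorname{dist}(\rho z/\|z\|,\mathcal S)$, which is invariant under complex scaling. The function $\|z\|^2\operatorname{ang}(z)$ is continuous, has quadratic growth and vanishes on $\mathcal S$. By Lemma 3.3, some coloring $X_0=o+Y_0$ of some $\mathbb F_2^m$ satisfies

$$\mathbb E_b\|\hat Y_0(b)\|^2\operatorname{ang}(\hat Y_0(b))\le\delta.$$

Let $\phi_1$ be a Fejér mean of the $\pm1$ square wave on $\mathbb R/\mathbb Z$. Let $\phi_k$ be its average over shifts by multiples of $1/k$, which keeps exactly the frequencies divisible by $k$. The same average of the square wave is $0$ or $\pm1/k$, so $|\phi_k|\le1/k$. With the Möbius function $\operatorname{mob}$, define

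$$\phi(t_1,\dots,t_n)=\Big(\sum_{k\ge1}k^{-n}\Big)^{-1}\sum_{k\ge1}\operatorname{mob}(k)\prod_{i=1}^n\phi_k(t_i).$$

This real trigonometric polynomial has mean zero and satisfies $|\phi|\le1$. All its frequencies are primitive integer vectors. Taking first $n$ and then the Fejér order large, we obtain $\|\phi\|_2^{2m}\ge1-\delta$.

Using $m$ separate blocks of variables, set

$$\Phi(t^1,\dots,t^m)=o+2^{-m/2}\sum_{b\ne0}\hat Y_0(b)\prod_{i:b_i=1}\phi(t^i).$$

This is the mean of $X_0(y)$ when the signs $(-1)^{y_i}$ are independent with means $\phi(t^i)$. Hence it is a probability vector.

Let $A$ be the finite set of non-zero frequencies of $\Phi$, with coefficients $c_\alpha\ne0$. Each $\alpha$ is primitive, and each $c_\alpha$ is a multiple of a single $\hat Y_0(b)$. Parseval's identity gives

$$\int|\Phi|^2\ge1-\delta,\qquad(1-\delta)\rho^2\le\sum_\alpha\|c_\alpha\|^2\le\rho^2,\qquad\sum_\alpha\|c_\alpha\|^2\operatorname{ang}(c_\alpha)\le\delta.\tag{4}$$

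**Step 2: the cyclic group.** Choose positive integers $n_\alpha=n_{-\alpha}$ whose sum $N$ satisfies

$$n_\alpha/N=(1+O(\delta))\|c_\alpha\|^2/\rho^2.$$

Let $A^+$ contain one vector from each pair $\pm\alpha$. These vectors are pairwise non-parallel. By avoiding finitely many proper subspaces, we find integer vectors $\beta,\beta'$ and $u_\alpha$ such that, for $\alpha,\alpha'\in A^+$:

- $\alpha\cdot\beta\ne0$, and the ratios $(\alpha\cdot\beta')/(\alpha\cdot\beta)$ are distinct;
- $\alpha'\cdot u_\alpha=0$ if and only if $\alpha'=\alpha$.

These properties persist modulo all large primes.

Since $N$ is even, we can fix a large prime $P\equiv N+1\pmod{2N}$. The subgroup $H\le\mathbb F_P^\times$ of index $N$ has odd order, so $-1\notin H$. Partition $\mathbb F_P^\times$ into sets $B_\alpha$, each consisting of $n_\alpha$ cosets, with $B_{-\alpha}=-B_\alpha$.

For every integer $\ell$, Lemma 3.1 gives a vector $\theta_\ell=x_\ell\beta+\beta'$ such that, for all $\alpha\in A^+$, the residue $\alpha\cdot\theta_\ell$ lies in coset number $\ell\bmod n_\alpha$ of $B_\alpha$.

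Let $L\to\infty$ through primes. By the prime number theorem, there are distinct primes $Q_\alpha\ne L$, $\alpha\in A^+$, with $L/n_\alpha\le Q_\alpha=(1+o(1))L/n_\alpha$. The group

$$H\times\mathbb Z_L\times\mathbb Z_P\times\prod_{\alpha\in A^+}\mathbb Z_{Q_\alpha}$$

is cyclic, because its factors are cyclic of coprime orders. Its order $d$ is asymptotic to a constant times $L^{1+|A^+|}$, so these orders form a dense set. For $0\le\ell<L$, define

$$X(\lambda,\ell,x,y)=\Phi\Big(\frac{\lambda x\theta_\ell}P+\sum_{\alpha\in A^+}\frac{y_\alpha^2u_\alpha+\ell y_\alpha\beta}{Q_\alpha}\Big).$$

**Step 3: the spectrum.** Let $\zeta$ and $\omega_\alpha$ be the components of $\xi$ dual to $x$ and $y_\alpha$. Consider the term $\pm\alpha$ of $\Phi$ in the row $(\lambda,\ell)$. Its phase is linear in $x$ and $y_\alpha$, and is a non-degenerate quadratic in every other $y_{\alpha'}$.

The unitary transform of such a quadratic phase has modulus one everywhere. The term therefore contributes to $\hat Y(\xi)$ exactly when

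$$\zeta=\pm\lambda\,\alpha\cdot\theta_\ell\pmod P,\qquad\omega_\alpha=\pm\ell\,\alpha\cdot\beta\pmod{Q_\alpha}.$$

Its contribution is a unit complex multiple of $\sqrt{PQ_\alpha/(|H|L)}\,c_{\pm\alpha}$. For large $P$ and $L$, this vector has norm $(1+O(\delta))\rho$.

At most one term contributes to a given $\xi$. Indeed, $\zeta$ determines $\pm\alpha$ and $\ell\bmod n_\alpha$, while $\omega_\alpha$ determines $\ell\bmod Q_\alpha$. These moduli are coprime with product at least $L$, so $\ell$ is determined, and then so is $\lambda$.

Among the $\xi$ with $\zeta\in B_{\pm\alpha}$, the fraction receiving a contribution is $L/(n_\alpha Q_\alpha)=1-o(1)$. Together with (4), this proves (P2).

Within a row, the terms have distinct non-zero frequencies $\zeta$. Each row thus has the same mean and second moment as $\Phi$, which proves (P1).

Finally, $T_h=\mathbb E_\xi\,\overline{\hat Y(\xi)}\hat Y(\xi)^{\mathsf T}\xi(h)$. Outside an $o(1)$ fraction of frequencies, the matrix $\overline{\hat Y}\hat Y^{\mathsf T}$ is a bounded function of the coset $\zeta H$, and it vanishes at $\zeta=0$. By the Gauss sum bound, a non-trivial additive character sums to at most $\sqrt P$ in modulus on each coset. Hence $T_h=O_q(N/\sqrt P)+o(1)$ uniformly in $h\ne0$. Since $P$ was chosen after $N$, this proves (P3). ∎

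### 3.3 Theoretical Analysis

**Theorem 3.5.** *There are a dense set $\mathcal D$, numbers $\varepsilon_d\to0$, and random permutations $\pi^*$ of $\mathbb Z_d$ for $d\in\mathcal D$, such that*

$$R_f(\pi^*)\le\frac{f-2}{4f-2}+f^C\varepsilon_d\qquad\text{for all }2\le f\le d.$$

**Remark 3.1.** The distribution of $\pi^*$ does not depend on $f$ or $J$. Any large length can be brought into $\mathcal D$ by padding with a vanishing fraction of zeros.

*Proof.* Fix $q$ and apply Algorithm 1. Choose $\delta$ so small that every $O_q(\delta)$ below is at most $1/q$, and take $d\ge q$. Call a quantity *negligible* if its absolute value is at most $f^C/q$. We may assume $f^2\le d$, since otherwise $R_f\le d$ is negligible.

**Two-variable terms.** Each such term of $Z$ is distributed as $d^{-1/2}\sum_kg(U_k,U_{k+h})$, where $h\ne0$ is uniform and $g$ is $F_{12}$ or $F_{23}$. We bound its mean and variance given $h$.

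Since $g$ has zero marginals, $\mathbb Eg(U_k,U_{k+h})=\bar g(Y(k),Y(k+h))$. By (3), the bilinear form $\bar g(z,z')$ is, respectively,

$$-\int_0^1(1-s)^{f-2}\Psi_z'\Psi_{z'}\,ds\qquad\text{or}\qquad\int_0^1(1-s)^{f-3}\Psi_z\Psi_{z'}\,ds.$$

Let $z\in\mathcal S$. Then $\Psi_z$ is a real function times a constant phase. After integrating by parts in the first case, we get $\bar g(\bar z,z)=\int W|\Psi_z|^2$ for a weight $W$ that is independent of $z$ and satisfies $|W|\le f$.

On cell $j$, linear interpolation gives

$$\big||\Psi_z(s)|^2-s(1-s)\big|\le\tfrac14\min\{1,\ |z_j|^2+q^{-2}\}.$$

Thus, with $c=\int W(s)s(1-s)\,ds$,

$$|\bar g(\bar z,z)-c|^2\le f^2(|z|^2+1)/q\qquad(z\in\mathcal S).$$

Both sides are $O_q(f^2)$-Lipschitz on the ball $\|z\|\le2\rho$. By (P2) and $\mathbb E_\xi|\hat Y|^2\le1$, the average of $|\bar g(\overline{\hat Y},\hat Y)-c|^2$ is negligible. For $h\neq0$, the conditional mean of our term is

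$$d^{-1/2}\sum_\xi\big(\bar g(\overline{\hat Y(\xi)},\hat Y(\xi))-c\big)\xi(h).$$

By Parseval's identity, its mean square over $h\ne0$ is negligible.

Each summand shares a variable with at most two others. The average conditional variance is therefore at most $3\,\mathbb E_{k\ne k'}\operatorname{Var}g(U_k,U_{k'})$. To bound this, resample both arguments. By (P1), some argument changes cell with probability at most $2\delta$, and the two arguments share a cell with probability at most $2/q$. Otherwise $g$ changes by $O(f/q)$, because it is $O(f)$-Lipschitz on each side of the diagonal. Since $|g|\le4$, the variance is negligible.

**Higher terms.** Put $G=\sum_{|S|\ge3}F_S=F-\sum_{|S|\le2}F_S$, so that $|G|\le f^C$. Let $Z_G=d^{-1/2}\sum_kG(U_{x+k})$. Let $\bar G(x)$ be the mean of $G$ when its arguments are independent with the laws of $U_{x_1},\dots,U_{x_f}$. This definition also makes sense when $x$ has repetitions.

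We first bound the squared conditional mean of $Z_G$ given $x$. At the cost of a factor $1+f^2/d$, take the $x_i$ independent. The resulting mean square is $\sum_h\mathbb E_x\bar G(x)\bar G(x+h)$.

Let $t_h$ equal $q^2(T_h)_{jj'}$ on the product of cells $j$ and $j'$. It has zero marginals. The $h$-th summand is $\mathbb EG(u)G(u')$ for independent pairs $(u_i,u_i')$ of density $1+t_h$, which equals

$$\sum_{|S|\ge3}\iint F_S(u)F_S(u')\prod_{i\in S}t_h(u_i,u_i')\,du\,du'.$$

For $h\ne0$ we have $\|t_h\|_\infty\le q^2\delta\le1$, so this is at most $\|t_h\|_\infty^3$ in absolute value. Parseval's identity and the uniform bound in (P2) give $\sum_h\|t_h\|_\infty^2=O_q(1)$. The terms with $h\ne0$ thus total $O_q(\delta)$, and

$$\mathbb E_x\big(\mathbb E[Z_G\mid x]\big)^2\le\mathbb E\bar G^2+\text{negligible}.\tag{5}$$

Next, the average conditional variance is $\mathbb E_x\sum_h\operatorname{Cov}(G(U_x),G(U_{x+h}))$. By (P1), the term $h=0$ is $\|G\|_2^2-\mathbb E\bar G^2$ up to a negligible error. Non-generic $x$ contribute negligibly, so it remains to treat $h=x_i-x_j$ for each $i\ne j$.

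Condition on $x_i$ and $x_j$. Except with negligible probability, the positions $x_l$ and $x_l+h$ for $l\ne i,j$ are distinct and avoid $x_j$, $x_i$ and $x_i+h$. At negligible cost in total variation, we may therefore replace the pairs $(U_{x_l},U_{x_l+h})$ by fresh independent pairs of density $1+t_h$. By (P3), we may then replace this density by $1$.

After this replacement the product $G(U_x)G(U_{x+h})$ has mean zero, since every component of $G$ involves an index outside $\{i,j\}$. The same argument, with an independent copy of $U$ in the second factor, handles the product of the conditional means. Hence

$$\mathbb E_x\operatorname{Var}[Z_G\mid x]\le\|G\|_2^2-\mathbb E\bar G^2+\text{negligible}.\tag{6}$$

Add (5) and (6), and include the two-variable terms by the triangle inequality in $L^2$. By (2) and Lemma 2.2,

$$R_f(\pi^*)\le\frac{f-2}{4f-2}+f^Cq^{-1/2}.$$

Lemma 3.4 supplies a dense set of lengths for each $q$. Letting $q$ grow sufficiently slowly with $d$ completes the proof. ∎

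## 4 One Quarter Is Optimal

**Theorem 4.1.** *For any $M$ orders of $[D]$ and any $2\le f\le D$, the quantity (1) satisfies*

$$R\ge\frac14-C\Big(\frac1f+\frac fD+\frac M{fD}\Big).$$

*Consequently, for every unbiased sketch and every $0<a<f$, some pair with these parameters has at least this variance ratio.*

*Proof.* We may assume $4\le f\le D/2$. Put $n=D-1$ and $m=f-1$. Let $n_i=n-i$ for $0\le i<m$, and let $n_*=n_{m-1}\ge D/2$.

Condition on $x_1$. Let $t_k$ be the number of its predecessors in order $k$, and let $z_{kl}$ be the number of predecessors common to orders $k$ and $l$. Define $g(t)=\prod_i(1-t/n_i)$ for $t<n_*$, and $g(t)=0$ otherwise. Then

$$\mathbb EI_k=g_k:=g(t_k),\qquad\mathbb EI_kI_l=g(t_k+t_l-z_{kl}).$$

Indices with $t_k\ge n_*$ have $I_k=0$, and we omit them from all sums.

**A bound on each covariance.** Put

$$e_i=\frac{n_i(z_{kl}-t_kt_l/n_*)}{(n_i-t_k)(n_i-t_l)},\qquad L_{kl}=g_kg_l\sum_ie_i.$$

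Since $n_*\le n_i$,

$$1-\frac{t_k+t_l-z_{kl}}{n_i}\ge\Big(1-\frac{t_k}{n_i}\Big)\Big(1-\frac{t_l}{n_i}\Big)(1+e_i).$$

The $e_i$ all have the same sign. If they all exceed $-1$, then $\prod_i(1+e_i)\ge1+\sum_ie_i$. Otherwise $1+\sum_ie_i\le0$. In both cases $\mathbb EI_kI_l\ge g_kg_l(1+\sum_ie_i)$, that is, $\operatorname{Cov}(I_k,I_l)\ge L_{kl}$.

**Summing the covariances.** The matrix $(z_{kl}-t_kt_l/n)$ is the Gram matrix of the centered indicators of the predecessor sets, so it is positive semidefinite. Also $n_i(1/n_*-1/n)\le m/n_*$. Define

$$y_k=\frac{mt_k}{n_*-t_k},\qquad S_0=\sum_kg_k,\qquad S_2=\sum_kg_ky_k^2.$$

These two facts and the Cauchy–Schwarz inequality give

$$\sum_{k,l}L_{kl}\ge-\frac1{n_*}\Big(\sum_kg_ky_k\Big)^2\ge-\frac{S_0S_2}{n_*}.$$

Completing a square, we obtain

$$\begin{aligned}\mathbb E\Big[\Big(\sum_kI_k-\frac Mf\Big)^2\,\Big|\,x_1\Big]&\ge\sum_k(g_k-g_k^2-L_{kk})+\Big(S_0-\frac Mf\Big)^2-\frac{S_0S_2}{n_*}\\&\ge\sum_k(g_k-g_k^2-L_{kk})-\frac{MS_2}{fn_*}-\frac{S_2^2}{4n_*^2}.\end{aligned}\tag{7}$$

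**Averaging over $x_1$.** Each $t_k$ is uniform on $\{0,\dots,n\}$, and $\mathbb Eg_k=1/f$. Bounding factors of $g$ by $e^{-t/n}$ gives

$$g_k^2\le e^{-2mt_k/n},\qquad L_{kk}\le\sum_i\frac{t_kg_k^2}{n_i-t_k}\le\frac{mt_k}{n_*}e^{-(2m-1)t_k/n}.$$

The sum of a non-negative unimodal function over the integers is at most its integral plus its maximum. Hence

$$\mathbb E(g_k-g_k^2-L_{kk})\ge\frac1f\Big(1-\frac12-\frac14-O\Big(\frac1f+\frac fD\Big)\Big).$$

The last two factors of $g(t)$ have product at most $2(1-t/n_*)^2$. Therefore

$$g_ky_k^2\le2(mt_k/n_*)^2e^{-(m-2)t_k/n}.$$

The right side is bounded and has mean $O(1/f)$. Thus $\mathbb ES_2=O(M/f)$ and $\mathbb ES_2^2=O(M^2/f)$, so the last two terms of (7) have mean $O(M^2/(f^2D))$. Substituting in (1) proves the bound. Lemma 2.1 gives the statement about sketches. ∎

**Corollary 4.2.** *Let $R^*(D,f)$ be the infimum, over unbiased sketches with $M\le D$, of the largest variance ratio among pairs with union size $f$. Then*

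$$\frac14-\frac Cf\le\liminf_{D\to\infty}R^*(D,f)\le\limsup_{D\to\infty}R^*(D,f)\le\frac{f-2}{4f-2}.$$

*Proof.* The lower bound is Theorem 4.1. For the upper bound, pad to a length $d\in\mathcal D$ with $d=(1+o(1))D$, and keep $D$ randomly chosen distinct shifts of $\pi^*$. This leaves $\gamma$ unchanged. By (1), the ratio is $1-\frac{D-1}{d-1}(1-R_f(\pi^*))$. ∎

## 5 From One Bin to $K$ Bins

We now take $M=K=d$. This is the case $K^2=D$, the largest number of bins allowed in the variance theorem of Li and Li (2021b).

Hash $k$ uses bin $k$ if it is non-empty. Otherwise it uses the first non-empty bin in its own independent uniform order of the bins, shared by all data vectors. Fix a pair with $0<a<f$, and let

$$\Delta(\pi)=\operatorname{Var}[\hat J_{\mathrm{ReDen}}]-\operatorname{Var}[\hat J_{\text{C-OPH-}(\sigma,\pi)}].$$

Define $\Delta(\Pi)$ and $R_j(\Pi)$ in the same way for any family $\Pi$ of $K$ bin-wise permutations, one per hash, that is independent of $\sigma$ and of the bin orders.

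**Theorem 5.1.** *Let $K\to\infty$ in $\mathcal D$, with $f/K\to\lambda\in[0,\infty)$. Then*

$$\liminf\frac{\Delta(\pi^*)}{\Delta(\pi_{\rm unif})}\ge\frac32,\qquad\limsup\ \sup_\Pi\frac{\Delta(\Pi)}{\Delta(\pi_{\rm unif})}\le\frac32+C\min\{\lambda,1/\lambda\}.$$

**Remark 5.1.** With many bins, two hashes rarely use the same bin containing several elements. By (8) below, every gain $\Delta(\Pi)$ is then of lower order than the MinHash variance. The factor $3/2$ applies to this gain, whereas with one bin the total variance is halved.

*Proof.* The *load* of a bin is the number of elements of $v\cup w$ in it. Let $c_j$ be the probability that two given hashes use the same bin for $v\cup w$ and that this bin has load $j$. By symmetry, $c_j$ is the same for all pairs of hashes.

On this event, the occupied positions form a uniform $j$-subset of the bin. ReDen then selects the same element twice with probability $1/j$. Applying (1) within the bin and to the whole sketch gives

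$$\Delta(\Pi)=\frac{J(1-J)}K\,\frac f{f-1}\sum_{j\ge2}c_j\Big(1-\frac1j\Big)\big(1-R_j(\Pi)\big).\tag{8}$$

Normalize the weights $c_j(1-1/j)$, $j\ge2$, to a probability vector $(\omega_j)$. We first bound its tail.

If $m$ bins are non-empty, each is used by $1+\mathrm{Bin}(K-m,1/m)$ hashes. Let $P_j$ be the probability that bin 1 has load $j$. Then

$$c_j=KP_j\bar\psi_j,\qquad\bar\psi_j=\mathbb E\psi(m_j),\qquad\psi(m)=\frac{(K-m)(K+m-1)}{m^2K(K-1)},$$

where $m_j$ is the number of non-empty bins given that bin 1 has load $j$.

Deleting $j-2$ random elements outside bin 1 gives a coupling with $\max\{1,m_2-j+2\}\le m_j\le m_2$. Since $\psi$ is decreasing, successive deletions also show that $\bar\psi_j$ is non-decreasing in $j$. The formula for $\psi$ gives

$$\psi(m_j)\le j^3\psi(\min\{m_2,K-1\}).$$

Furthermore, $\bar\psi_2\ge\psi(K-1)\Pr[m_2<K]$, and $\Pr[m_2<K]\ge e^{-\lambda}-o(1)$ because bin 2 may be empty. Thus $\bar\psi_j\le Ce^\lambda j^3\bar\psi_2$. The hypergeometric formula gives $P_{j+1}/P_j\le2f/(K(j+1))$ for large $K$. Altogether,

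$$\omega_j\le Ce^\lambda j^3(2f/K)^{j-2}/j!.\tag{9}$$

In particular, every moment of $\omega$ stays bounded. Lemma 2.2 and Theorem 3.5 now give

$$\sum_j\omega_j\big(1-R_j(\pi_{\rm unif})\big)=\sum_j\frac{\omega_j\,j}{2j-1}+o(1),$$

$$\sum_j\omega_j\big(1-R_j(\pi^*)\big)\ge\frac32\sum_j\frac{\omega_j\,j}{2j-1}-o(1).$$

The sum on the right is at least $1/2$, so the first claim follows.

For any $\Pi$, we have $1-R_2(\Pi)\le1=\frac32\cdot\frac23$. For $j\ge3$, Theorem 4.1 gives

$$1-R_j(\Pi)\le\frac32\cdot\frac j{2j-1}+C\Big(\frac1j+\frac jd\Big).$$

The ratio of gains is therefore at most $3/2+C\sum_{j\ge3}\omega_j/j+o(1)$.

For $\lambda\le1$, (9) bounds this sum by $O(f/K)$. For $\lambda>1$, we use that $\omega_j/P_j$ is non-decreasing. The sum is then at most $\mathbb E[1/\text{load}\mid\text{load}\ge2]$. The load tends to a Poisson variable of mean $\lambda$, so this is $O(1/\lambda)+o(1)$. ∎

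## 6 Conclusion

The short permutation of C-OPH can be chosen freely, and a uniform choice is not the best one. A designed permutation cancels the two-variable terms that a uniform one leaves behind. On large sparse sets it reaches one quarter of the MinHash variance, which no unbiased sketch with $O(D)$ hashes can improve in the limit.

Two questions remain. For fixed $f\ge3$ our bounds differ by $O(1/f)$, and we do not claim that $(f-2)/(4f-2)$ is the exact minimum. Also, the construction uses all shifts of the permutation, and its repeated field extensions make $d$ astronomically large. We do not know how much of the gain is available at practical lengths.
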